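# The Price of Monotonicity in Cloud Resource Pricing With Positive Network Externality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Charging more when more resources are in use is a standard way to price a cloud. In the model of Xie and Lui, where demand has a positive network externality, such a "monotone" price is optimal under a convexity condition and an elasticity condition. Two questions remain: *How much revenue can monotone prices lose without these conditions? How much do they always keep?* Let $S$ be the capacity and $H=1/(1-\delta)$ the horizon for discounting factor $\delta$. Prices lie in $[0,1]$, and $\rho$ denotes the optimal revenue divided by the sell-out revenue $SH$. We first construct instances that satisfy the convexity condition and have $\rho\ge 1/56$, in which every stationary monotone rule loses a factor $\Omega(\min\{S/\log S,\sqrt H\})$, and a factor $\Omega(S)$ if $H\ge S^3$. We then prove that in every instance some two-price threshold rule loses a factor of at most $\min\{S+1,\,O(\sqrt H\log^2(2/\rho))\}$. Both orders are therefore tight for constant $\rho$. With $\rho$ and $H$ unrestricted, the worst-case factor lies between $S$ and $S+1$. For Poisson arrivals, in the limit of short time slots and a long horizon, and with $\rho$ above a small constant, the worst-case factor is $\Theta(S^{1/4})$.**

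***Index Terms*— Cloud resources pricing, lower bounds, monotone policies, network externality.**

## I. Introduction

A cloud provider owns a finite pool of resources, and it is natural for her to raise the price as the pool fills. Prices of this shape are optimal in classical congestion models [2] and underlie posted-price mechanisms for clouds [3]. They are also attractive for learning, because an algorithm that knows the shape of the optimal policy has fewer policies to search [9], [10].

Xie and Lui [1] formulated cloud pricing as a Markov decision process (MDP) in which current users attract new ones. They obtained two structural results. The optimal *revenue* increases with the usage level whenever the externality is positive, and their VpQ-learning algorithm is built on this fact. The optimal *price* is nondecreasing in the usage level if the transition probabilities also satisfy a convexity condition and an elasticity condition [1, Th. 4]. They left other sufficient conditions as future work.

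One may hope that the second result survives approximately without the extra conditions. This leads to our first question: *Does some monotone price always earn a constant fraction of the optimal revenue?* The answer is no, which leads to the second: *What is the best guarantee that monotone prices do have?* We measure the loss by the ratio of the optimal revenue to that of the best stationary monotone rule. With $S$, $H$ and $\rho$ as above, we make four contributions.

1) We construct instances with $\rho\ge1/56$ and ratio $\Omega(\min\{S/\log S,\sqrt H\})$, or $\Omega(S)$ if $H\ge S^3$. They satisfy the convexity condition of [1], so the elasticity condition cannot be dropped even at the cost of a constant factor.
2) We show that the ratio never exceeds $S+1$. It can be arbitrarily close to $S$ if $\rho$ and $H$ are unrestricted.
3) We show that the ratio is $O(\sqrt H\log^2(2/\rho))$ at every capacity. Both upper bounds are attained by a rule that charges zero below a threshold and one fixed price from the threshold upward.
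4) For Poisson arrivals, in a limit of short slots and a long horizon, we show that the worst-case ratio is $\Theta(S^{1/4})$ when $\rho$ is above a small constant.

Section II reviews earlier work and Section III recalls the model. Sections IV and V give the lower and upper bounds, Section VI treats Poisson arrivals, and Section VII closes with limitations. Every proof is in the Appendix.

## II. Related Work

Simple prices for reusable resources have been studied mostly in loss systems, where the arrival of potential customers does not depend on the state. Paschalidis and Tsitsiklis [2] showed that optimal prices increase with congestion. Besbes *et al.* [4] proved that a static price earns 78.9% of the optimal revenue under regular valuations. Elmachtoub and Shi [5] extended this to multiple classes and general service times. They also obtained 97.5% against inventory-based policies for one class with a monotone hazard rate. Balseiro *et al.* [6] showed that a two-price threshold policy attains the best asymptotic loss among stock-dependent policies, up to logarithmic factors. In the model of [1], demand grows with usage and existing holders pay the new price. We show that no constant guarantee exists there, even for the whole class of monotone rules.

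Sufficient conditions for a monotone optimal policy are usually based on supermodularity [7] or interval dominance [8]. Algorithms that exploit such a policy appear in [9] and [10]. The closest result to ours is [1, Th. 4], which is a sufficient condition of this type. These works identify cases in which monotone policies lose nothing. We bound what they lose when only the dynamics and the demand are monotone, and we know of no earlier bound of this kind for the model of [1].

Externalities are known to produce nonmonotone prices. Ajorlou *et al.* [11] showed that word of mouth can make the optimal price of a durable good return to zero infinitely often. Giving a product away before charging for it is the influence-and-exploit idea of Hartline *et al.* [12], and our threshold rules are a recurrent form of it. Our proofs use the standard coupling of stochastically monotone chains [13]. Lemmas 5 and 6 are modeled on the covering proof of the one-sided maximal inequality and on Doob's upcrossing inequality, respectively.

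## III. System Model

### A. Demand and Revenue

We use the model of [1]. The state $s\in\mathcal S=\{0,\dots,S\}$ is the number of units in use. In each time slot the provider sets a price $a\in[0,1]$, and a random number $N_p$ of potential orderers arrive. Independently, each holder renews with probability $P_r(a)$ and each potential orderer orders with probability $P_o(a)$. Both functions are continuous and nonincreasing. The next state is
$$\min\{S,\ B(s,P_r(a))+B(N_p,P_o(a))\},$$
where $B$ denotes a binomial variable. Let $F_{\rm st}(\cdot|s,a)$ be its distribution function and $u(s,a)$ its mean. The reward is $r(s,a)=a\,u(s,a)$.

**Assumption 1 (positive externality [1]):** $N_p$ is stochastically nondecreasing in $s$.

Coupling the individual decisions gives the following property (cf. [1, Lemma 5]).

**(M)** The next state is stochastically nondecreasing in $s$ and nonincreasing in $a$.

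A *rule* is a map $d:\mathcal S\to[0,1]$, applied in every slot. Its revenue from the initial state $s_0$ is $v^d=\mathbb E\sum_{t\ge0}\delta^t r(s_t,a_t)$, where $a_t=d(s_t)$. The optimal revenue is $v^*=\max_d v^d$, and no history-dependent policy earns more [7]. We assume $v^*>0$ and write
$$H\triangleq\frac1{1-\delta},\qquad \rho\triangleq\frac{v^*}{SH}\in(0,1].$$

### B. Monotone Rules and Threshold Rules

A rule is *monotone* if it is nondecreasing in $s$. Examples are the fixed prices and the *threshold rules*
$$d_{\theta,a}(s)\triangleq a\,\mathbf 1\{s\ge\theta\}.$$
Let $v_{\rm mon}$ and $v_{\rm thr}$ be the suprema of $v^d$ over monotone rules and over threshold rules.

**Definition 1:** The *price of monotonicity* of an instance is $\Gamma\triangleq v^*/v_{\rm mon}$.

Note that $\Gamma\le v^*/v_{\rm thr}$. Throughout, $c$ and $C$ denote positive absolute constants.

## IV. Lower Bounds for Monotone Pricing

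### A. An Instance With Fragile Usage Levels

The idea is to let usage perform a slow random walk on levels, where charging is almost harmless on odd levels and harmful on even ones. Choose an even integer $K\ge2$ and an integer $w\ge1$ such that
$$q\triangleq K^2/H\le 1/4,\qquad 2Kw\le S,\qquad q^w\le 1/H. \tag{1}$$
Let $b=S-Kw\ge S/2$. Level $0$ is $\{0,\dots,b\}$. For $1\le i\le K$, level $i$ consists of the states from $\underline s_i=b+(i-1)w+1$ to $\bar s_i=b+iw$. By convention, $\bar s_0=0$. Set $s_0=0$ and
$$P_r(a)=0,\qquad P_o(a)=1-\frac{q(a+a^2)}{2S}.$$
On level $0$, let $N_p=\bar s_1$ with probability $q/K$, and $N_p=0$ otherwise. On level $i\ge1$, let
$$N_p=\begin{cases}\bar s_{i-1}&\text{with probability } q,\\ \bar s_i\ (i\text{ odd}),\quad \underline s_i\ (i\text{ even})&\text{with probability }1-2q,\\ \bar s_{\min\{i+1,K\}}&\text{with probability } q.\end{cases}$$

**Lemma 1:** This instance satisfies Assumption 1, and $F_{\rm st}(j|s,a)$ is convex in $a$ for all $j$ and $s$.

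Lemma 1 states that the instance meets the convexity condition of [1, Th. 3].

**Lemma 2:** The rule that charges $1$ on odd levels and $0$ elsewhere earns at least $SH/56$.

**Lemma 3:** Every monotone rule earns at most $61SH/K$.

On an even level, one lost customer is enough to push the system down a level. A monotone rule must charge there at least as much as on the odd level below. The resulting downward drift limits its revenue, and optimizing $K$ gives our main lower bound.

**Theorem 1:** For all $S\ge20$ and $H\ge16$, there is an instance with $s_0=0$, with $F_{\rm st}$ convex in $a$, and with $\rho\ge1/56$, such that
$$\Gamma\ge c\min\{S/\log S,\ \sqrt H\}.$$
If $H\ge S^3$, there is such an instance with $\Gamma\ge cS$.

Theorem 1 states that monotone prices can earn a vanishing share of the optimal revenue, even when that revenue is a constant fraction of $SH$. It applies to the best fixed price, and to the output of any learning algorithm that returns a monotone rule. In contrast, the optimal $Q$ function of these instances is still monotone in $s$, as VpQ-learning requires.

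### B. The Sharp Dependence on the Capacity

**Theorem 2:** For all $S\ge1$ and $\eta>0$, there are a discounting factor and an instance with $s_0=0$ such that $\Gamma\ge S-\eta$. One can take $P_o(a)=1-a^k$ for a large integer $k$.

In this instance each positive state yields nearly the same revenue under a decreasing price, while a monotone rule collects essentially one of these $S$ shares. Here $\rho$ is small and $H$ is large.

*Remark:* The gaps do not depend on probabilities being exactly $0$ or $1$. Replace each $P\in\{P_r,P_o\}$ by $(1-3\zeta)P(a)+\zeta(2-a)$, which is strictly decreasing with values in $(0,1)$. Since $N_p$ is bounded in both constructions, all revenues change by $o(1)$ as $\zeta\to0$, uniformly over rules.

## V. Matching Guarantees via Threshold Rules

In this section we treat discounting as termination. After each slot, with probability $1-\delta$, the system moves to an absorbing state $-1$ with no reward. Revenue becomes an expected total reward, and (M) holds on $\{-1,0,\dots,S\}$.

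### A. A Guarantee in the Capacity

Let $h_\theta(s)$ be the probability that the system, started at $s$ and always priced at zero, ever occupies a state $\ge\theta$, time $0$ included. Fix a price $a$, and let $X_s$ be the next state from $s$ at that price. Define the escape probability
$$g(s,\theta)\triangleq 1-\mathbb E\,h_\theta(X_s)\ \ge\ 1-\delta .$$
Let $n_\theta$ be the expected number of slots that $d_{\theta,a}$ spends at states $\ge\theta$, starting from $s_0$.

**Lemma 4:** $n_\theta\ge h_\theta(s_0)/g(\theta,\theta)$.

**Theorem 3:** Every instance satisfies $v^*\le(S+1)\,v_{\rm thr}$.

Theorems 2 and 3 place the worst-case price of monotonicity at capacity $S$ in $[S,S+1]$.

### B. A Guarantee in the Horizon

Theorem 3 says little for a large cloud. To remove $S$, we compare rules on a whole interval of states $I=\{x,\dots,y\}$ with $h_y(s_0)>0$. Suppose that no threshold in $I$ charges often, in the sense that some $\Lambda$ satisfies
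$$n_\theta<\Lambda\,h_y(s_0)\qquad\text{for all }\theta\in I. \tag{2}$$
Under an arbitrary rule, call slot $t$ *active* if $s_t\in I$ and $a_t\ge a$.

**Lemma 5:** Under (2), there is a nondecreasing function $m:\{-1,\dots,S\}\to[0,4\Lambda]$ such that $\mathbb E\,(m(s)-m(X_s))^+\ge1$ for all $s\in I$.

Lemma 5 states that the states can be placed on a scale of length $4\Lambda$, on which every active slot causes an expected fall of at least one.

**Lemma 6:** Under (2), for every rule and every $j\in\mathcal S$, the expected number of active slots with $s_{t+1}<j\le s_t$ is at most $4\Lambda\,h_x(s_0)$.

Lemma 6 states that each point of this scale is crossed downward in only $O(\Lambda)$ active slots. Hence no rule has more than $O(\Lambda^2)$ active slots in expectation, which is the source of the square root below.

**Theorem 4:** Every instance satisfies
$$v^*\le 103\,\lceil\log_2(8/\rho)\rceil^2\,\sqrt H\ v_{\rm thr}.$$

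Theorems 1, 3 and 4 combine as follows.

**Corollary 1:** Fix $\rho_0\in(0,1/56]$. For $S\ge20$ and $H\ge16$, the supremum of $\Gamma$ over instances with $\rho\ge\rho_0$ is $\Omega(\min\{S/\log S,\sqrt H\})$ and $O(\min\{S,\sqrt H\})$. It is $\Theta(\sqrt H)$ if $\sqrt H\le S/\log S$, and $\Theta(S)$ if $H\ge S^3$.

*Remark:* Theorems 3 and 4 use only (M) and a reward $a\,u(s,a)$, with $u\in[0,S]$ nondecreasing in $s$ and nonincreasing in $a$. They hold for every MDP of this form.

## VI. Poisson Arrivals

The instances of Section IV have no renewals and a tailored arrival distribution. We now consider Poisson arrivals, as in the experiments of [1], with holders who stay for many slots.

Let $\lambda(s)>0$ be nondecreasing. Let $p(a)\in(0,1]$ be continuous and nonincreasing, and let $\xi(a)>0$ be continuous and nondecreasing. The *short-slot Poisson model* with slot length $\varepsilon$ has
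$$N_p\sim{\rm Poisson}(\varepsilon\lambda(s)),\quad P_r=1-\varepsilon\xi,\quad P_o=p+O(\varepsilon),\quad \delta=1-\varepsilon^2 .$$
We let $\varepsilon\to0$ with everything else fixed. We take $p(0)=\xi(0)=1$, since in the limit the factor $p(0)/\xi(0)$ can be absorbed into $\lambda$. For a rule $d$, define
$$\omega(s)\propto\prod_{j=1}^s\frac{\lambda(j-1)}{j},\qquad D(s)=\prod_{j=1}^s\frac{p(d(j-1))}{\xi(d(j))},\qquad \pi_d(s)=\frac{\omega(s)D(s)}{\sum_j\omega(j)D(j)} .$$

**Lemma 7:** As $\varepsilon\to0$, $v^d/H\to R(d)\triangleq\sum_s s\,d(s)\,\pi_d(s)$, uniformly over rules.

In the next two theorems, $\rho$, $\Gamma$ and $v^*/v_{\rm thr}$ denote their limits as $\varepsilon\to0$.

**Theorem 5:** For every $S\ge2$, there is a short-slot Poisson model in which $P_r=P_o$ is linear in the price, $\rho\ge c$, and $\Gamma\ge cS^{1/4}$.

**Theorem 6:** Every short-slot Poisson model satisfies $v^*/v_{\rm thr}\le C\rho^{-5/2}S^{1/4}$.

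*Lessons Learned:* Poisson arrivals and a common linear demand curve do not restore a constant guarantee. In the short-slot limit with constant $\rho$, the worst-case loss has order $S^{1/4}$.

## VII. Conclusion

This article quantifies how far the monotone price theorem of [1] extends when only the positive externality is assumed. Monotone rules can lose a factor of order $S$ or $\sqrt H$. For constant $\rho$, two-price threshold rules match both orders. For Poisson arrivals in the short-slot limit, the corresponding order is $S^{1/4}$.

These are worst-case results, and we have not optimized the constants. A gap of at most $\log S$ remains between the two regimes of Corollary 1, and we do not determine the best dependence on $\rho$. Theorem 6 covers only the short-slot limit. Finally, our examples do not require the externality to be concave, as it is in the experiments of [1]. Whether concavity yields a constant guarantee remains open.

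## Appendix: Proofs

For a Markov chain, a discounting factor $\beta\in(0,1)$ and a bounded function $f$, rearranging the sum gives
$$\beta\sum_{t\ge0}\beta^t\,\mathbb E[f(s_{t+1})-f(s_t)]=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb Ef(s_t)-f(s_0). \tag{3}$$

### A. Proofs for Section IV

In the instance of Section IV-A, let $\ell(s)$ be the level of $s$. We have $s_{t+1}=N_p-Z$, where $Z\sim B(N_p,x)$ counts those who decline and $x=q(a+a^2)/(2S)$. Since $N_px\le q$, union bounds give, conditionally on $N_p$,
$$\mathbb P[Z\ge1]\le q,\qquad \mathbb P[Z\ge w]\le q^w\le 1/H. \tag{4}$$
If $N_p\ge S/2$, then also
$$\mathbb P[Z\ge1]\ge1-e^{-qa/4}\ge qa/5. \tag{5}$$
By (1), $\delta\ge15/16$ and $1/H\le q/4$.

**Proof of Lemma 1:** On levels $i\ge1$, the three values of $N_p$ have fixed probabilities, and each value is nondecreasing in $i$. Level $1$ dominates level $0$ because it has $N_p\ge\bar s_1$ with probability $1-q\ge q/K$. This proves Assumption 1.

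The function $F_{\rm st}(j|s,\cdot)$ is a mixture of constants and of functions $\mathbb P[B(n,x)\ge k]$ with $1\le k\le n\le S$. The derivative of such a function in $a$ is a positive multiple of $x^{k-1}(1-x)^{n-k}x'$. The factor $x^{k-1}$ is nondecreasing. The logarithmic derivative of $(1-x)^{n-k}x'$ is at least
$$\frac{x''}{x'}-\frac{Sx'}{1-x}\ge\frac23-\frac{3/8}{3/4}>0 .$$
So the derivative is nondecreasing. ∎

**Proof of Lemma 2:** Let $W_t$ be the walk on $\{0,\dots,K\}$ started at $0$ that moves up with probability $q_i$ from $i<K$, and down with probability $q$ from $i\ge1$. Here $q_0=q/K$, and $q_i=q$ otherwise.

At price zero, $Z=0$. On an odd level, $N_p$ is either $0$ or the top state of a level. Hence $\ell(s_t)$ follows $W_t$ as long as $Z<w$. Generate $Z$ by the quantile transform from a fresh uniform variable in each slot. By (4), $Z<w$ whenever this variable is below $\delta$. Thus $\ell(s_k)=W_k$ for all $k\le t+1$ on an event of probability $\delta^{t+1}$ that is independent of $W$.

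From an odd level, $W$ stays positive with probability at least $1-q$, and states on positive levels exceed $S/2$. With $\beta=\delta^2$, the revenue is therefore at least
$$\frac{\delta(1-q)S}{2(1-\beta)}\sum_{i\text{ odd}}\nu_i,\qquad \nu_i\triangleq(1-\beta)\sum_t\beta^t\,\mathbb P[W_t=i].$$
Apply (3) to $W$, with $f$ the indicator of $\{i+1,\dots,K\}$. For $0\le i<K$,
$$\frac{q_i}{q}\nu_i-\nu_{i+1}=\kappa\sum_{j>i}\nu_j,\qquad \kappa=\frac{1-\beta}{\beta q}=\frac{1+\delta}{\delta^2K^2}\le\frac3{K^2}.$$
Put $\nu_+=1-\nu_0$. It follows that $\nu_1\ge\dots\ge\nu_K\ge(\nu_0-3\nu_+)/K$. Summing gives $\nu_+\ge\nu_0-3\nu_+$, so $\nu_+\ge1/5$. The odd levels carry at least half of this mass. The revenue is thus at least $\frac3{80}\cdot\frac{\delta}{1+\delta}SH\ge SH/56$. ∎

**Proof of Lemma 3:** The conditional mean of $\ell(s_{t+1})-\ell(s_t)$ is at most $q/K$ on level $0$, and at most $0$ on odd levels. On an even level $i\ge2$, the event $\{N_p=\underline s_i,\ Z\ge1\}$ lowers the level. By (5), the mean there is at most $-(1-2q)qa_t/5\le-qa_t/10$. For $f=\ell$ and $\beta=\delta$, the right side of (3) is nonnegative. Hence
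$$A\triangleq\mathbb E\sum_t\delta^ta_t\,\mathbf 1\{\ell(s_t)\text{ is even and positive}\}\le 10H/K .$$
Let $\mu_i=\sum_t\delta^t\,\mathbb P[\ell(s_t)=i]$. For odd $i$ we have $i<K$, and (4) gives
$$\mu_{i+1}\ge\delta(1-q)\big[q\mu_i+(1-2q)\mu_{i+1}\big].$$
Since $1-\delta(1-q)(1-2q)\le13q/4$ and $\delta(1-q)\ge45/64$, we get $\mu_i\le5\mu_{i+1}$.

A monotone rule charges no more anywhere on level $i$ than anywhere on level $i+1$. Its expected discounted sum of prices on odd levels is therefore at most $5A$. A slot on level $0$ earns at most $Sq/K$. The total revenue is at most $6AS+SHq/K\le61SH/K$. ∎

**Proof of Theorem 1:** By Lemmas 1–3, any choice satisfying (1) gives $\rho\ge1/56$ and $\Gamma\ge K/3416$. The last condition of (1) is equivalent to $q^{w-1}\le K^{-2}$.

Take $w=\lceil\log_2S\rceil$, and let $K$ be the largest even integer not exceeding $\min\{\sqrt H/2,\ S/(2w)\}$. This minimum is at least $2$, so $K$ is at least half of it. Then $q\le1/4$ and $q^{w-1}\le4/S^2\le K^{-2}$.

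If $H\ge S^3$, take $w=3$ and the largest even $K\le S/6$. Then $q\le1/(216K)$, so (1) holds again. ∎

**Proof of Theorem 2:** Fix $k\ge2$ and let $\varepsilon\to0$. Set $P_r=0$, $P_o(a)=1-a^k$ and $1/H=\varepsilon^{kS+1}$. At state $s$, let $N_p$ equal $s+1$ with probability $p_s^+$, equal $s-1$ with probability $p_s^-$, and equal $s$ otherwise. Here
$$p_0^+=H^{-2},\quad p_0^-=0,\qquad p_s^-=ks\,\varepsilon^{ks},\quad p_s^+=\varepsilon^{k-1}p_s^-\quad(s\ge1).$$
Assumption 1 holds for small $\varepsilon$, because $p_s^+\le1-p_{s+1}^-$. Let $\mu_s=\sum_t\delta^t\,\mathbb P[s_t=s]$ and $U=Hp_0^+\varepsilon^{1-k}$.

*A nonmonotone rule.* Charge $0$ at state $0$ and $\varepsilon^s$ at state $s\ge1$. Then $\mu_0=(1-o(1))H$. The system moves from $s-1$ to $s$ with probability $(1-o(1))p_{s-1}^+$. It leaves $s\ge 1$ with probability at most $p_s^-+p_s^++s\varepsilon^{ks}$. Since $1/H=o(\varepsilon^{ks})$,
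$$\mu_s\ge(1-o(1))\frac{\mu_{s-1}p_{s-1}^+}{(k+1)s\,\varepsilon^{ks}} .$$
Also $r(s,\varepsilon^s)\ge(1-o(1))s\varepsilon^s$. By induction, state $s$ earns at least $(1-o(1))\frac Uk\big(\frac k{k+1}\big)^s$.

*Monotone rules.* Let $d$ be monotone, and put $x_s=d(s)/\varepsilon^s$. The system moves up by at most one state per slot. For small $\varepsilon$, it moves down from $s\ge1$ with probability at least $p_s^-+d(s)^k/2$. Applying (3) to the indicator of $\{s,\dots,S\}$ gives
$$\mu_s\big(p_s^-+d(s)^k/2\big)\le\mu_{s-1}p_{s-1}^+ .$$
By induction, $\mu_{s-1}p_{s-1}^+\le U\varepsilon^{(k-1)s}$. Since $r(s,a)\le a(s+p_s^+)$, state $s\ge1$ earns at most $(1+o(1))U\varphi(x_s)$, where
$$\varphi(x)=\frac{x}{k+x^k/(2S)}\le\frac{(2S)^{1/k}}k .$$
The inequality follows from $z^k+k\ge kz$ for $z\ge0$.

Monotonicity gives $x_{s+1}\ge x_s/\varepsilon$, so at most one $x_s$ lies in $[\varepsilon^{1/2},\varepsilon^{-1/2})$. Outside this interval, $\varphi=o(1)$ uniformly. State $0$ earns at most $Hp_0^+=o(U)$. Therefore
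$$\liminf_{\varepsilon\to0}\Gamma\ge(2S)^{-1/k}\sum_{s=1}^S\Big(\frac k{k+1}\Big)^s,$$
which tends to $S$ as $k\to\infty$. ∎

### B. Proofs for Section V

Drive all chains by common uniform variables through the quantile transform. By (M), a chain stays above another if it starts no lower and never uses a higher price. This gives two facts.

- **(F1)** $h_\theta(s)$ is nondecreasing in $s$ and nonincreasing in $\theta$. Under any rule, the probability of reaching a state $\ge\theta$ from $s$ is at most $h_\theta(s)$.
- **(F2)** For $j\le\theta$, the strong Markov property and (F1) give $h_\theta(s)\ge h_j(s)\,h_\theta(j)$.

We also use the following geometric bound.

- **(F3)** Suppose a first marked slot occurs with probability at most $\alpha$, and each marked slot is followed by another with conditional probability at most $1-\gamma$. Then the expected number of marked slots is at most $\alpha/\gamma$.

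**Proof of Lemma 4:** The rule $d_{\theta,a}$ reaches a state $\ge\theta$ with probability $h_\theta(s_0)$. After a slot at $s\ge\theta$, it has another slot at a state $\ge\theta$ with probability $\mathbb Eh_\theta(X_s)\ge1-g(\theta,\theta)$. Summing the geometric series gives the bound. ∎

**Proof of Theorem 3:** Fix an optimal rule $d$ and a state $\theta$, and let $a=d(\theta)$. By (F1), (F3) and Lemma 4, the expected number of visits of $d$ to $\theta$ is at most $h_\theta(s_0)/g(\theta,\theta)\le n_\theta$. Since $r(s,a)\ge r(\theta,a)$ for $s\ge\theta$, the revenue that $d$ earns at $\theta$ is at most the total revenue of $d_{\theta,a}$. Now sum over $\theta$. ∎

**Proof of Lemma 5:** Write $h=h_y$ and fix $\theta\in I$. Starting from a state $z$, charge $a$ until the first time $\tau\ge0$ with $s_\tau<\theta$. Define
$$L_\theta(z)=\mathbb E\tau,\qquad \Delta_\theta(z)=h(z)-\mathbb Eh(s_\tau).$$
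The function $L_\theta$ is finite and nondecreasing. It vanishes below $\theta$ and satisfies $L_\theta(s)=1+\mathbb EL_\theta(X_s)$ for $s\ge\theta$.

*Step 1: each threshold has a short, costly run.* Under $d_{\theta,a}$, the system reaches $-1$ in finite expected time, and $h(-1)=0$. Thus
$$h(s_0)=\mathbb E\sum_t\big(h(s_t)-h(s_{t+1})\big).$$
Terms with $s_t<\theta$ have conditional mean zero, because the price is zero and $s_t<y$. Group the other slots into maximal runs, with starting states $Y_1,Y_2,\dots$. The strong Markov property gives
$$h(s_0)=\mathbb E\sum_k\Delta_\theta(Y_k),\qquad n_\theta=\mathbb E\sum_kL_\theta(Y_k).$$
By (2), some state $z=z(\theta)\ge\theta$ satisfies
$$L_\theta(z)<\Lambda\,\Delta_\theta(z). \tag{6}$$

*Step 2: removing the undershoot.* Call $s\in I$ *steep* if $\mathbb E(h(s)-h(X_s))^+\ge1/(2\Lambda)$. Suppose $\theta$ is not steep, and consider the run from $z=z(\theta)$. We have
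$$h(\theta)-h(s_\tau)\le\sum_{t<\tau}\big(h(\theta)-h(s_{t+1})\big)^+ .$$
For $t<\tau$ we have $s_t\ge\theta$, so by (M) each term has conditional mean at most $1/(2\Lambda)$. Hence $\Delta_\theta(z)\le h(z)-h(\theta)+L_\theta(z)/(2\Lambda)$. Together with (6),
$$L_\theta(z)\le2\Lambda\big(h(z)-h(\theta)\big). \tag{7}$$

*Step 3: covering.* Let $\theta_1$ be the least state of $I$ that is not steep, and let $z_1=z(\theta_1)$. Let $\theta_2$ be the least such state above $z_1$, and continue while possible. The intervals $[\theta_i,z_i]$ are disjoint and cover all states of $I$ that are not steep. Define
$$m(s)=2\Lambda h(s)+\sum_iL_{\theta_i}(\min\{s,z_i\}).$$
By (7) and disjointness, the sum is at most $2\Lambda$, so $0\le m\le4\Lambda$.

Every summand $f$ of $m$ is nondecreasing, so $(m(s)-m(X_s))^+\ge(f(s)-f(X_s))^+$. For steep $s$, take $f=2\Lambda h$. For $s\in[\theta_i,z_i]$, take $f=L_{\theta_i}(\min\{\cdot,z_i\})$, which satisfies
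$$f(s)-\mathbb Ef(X_s)\ge L_{\theta_i}(s)-\mathbb EL_{\theta_i}(X_s)=1 .$$
In both cases the required bound follows. ∎

**Proof of Lemma 6:** For $\theta\in I$ we have $h_\theta(s_0)\ge h_y(s_0)$. So Lemma 4 and (2) give
$$g(\theta,\theta)>1/\Lambda\qquad\text{for all }\theta\in I. \tag{8}$$
Now let $\theta$ be the least state of $I$ with $\theta\ge j$ and $g(\theta,j)<1/(2\Lambda)$. Put $\theta=\infty$ if there is none.

First mark all active slots with $j\le s_t<\theta$. By (M) and (F1), after such a slot the system is ever again at a state $\ge j$ with probability at most $1-g(s_t,j)\le1-1/(2\Lambda)$. By (F3), the expected number of these slots is at most $2\Lambda h_x(s_0)$.

Next, if $\theta<\infty$, mark the active slots with $s_t\ge\theta$ and $s_{t+1}<j$. By (F2), $1-g(\theta,\theta)\ge(1-g(\theta,j))h_\theta(j)$. With (8), this yields
$$1-h_\theta(j)\ge g(\theta,\theta)-g(\theta,j)>\frac1{2\Lambda}.$$
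After a marked slot the state is below $j$, so the system returns to a state $\ge\theta$ with probability at most $h_\theta(j)$. By (F3), the expected number of these slots is also at most $2\Lambda h_x(s_0)$.

Every slot counted in the lemma is of one of these two types. ∎

**Proof of Theorem 4:** Fix an optimal rule. For given $a$ and $I$, let $N$ be its expected number of active slots. By (M), the inequality of Lemma 5 also holds at prices above $a$. Hence, under (2), Lemmas 5 and 6 give
$$\begin{aligned}N&\le\mathbb E\sum_{t\text{ active}}\big(m(s_t)-m(s_{t+1})\big)^+\\&=\sum_{j=0}^S\big(m(j)-m(j-1)\big)\,\mathbb E\,\#\{t\text{ active}:s_{t+1}<j\le s_t\}\ \le\ 16\Lambda^2h_x(s_0).\end{aligned}$$
Also $N\le Hh_x(s_0)$ by (F1). Take the geometric mean of these bounds, and let $\Lambda$ decrease to $\max_{\theta\in I}n_\theta/h_y(s_0)$. This gives
$$N\le4\sqrt H\,\frac{h_x(s_0)}{h_y(s_0)}\max_{\theta\in I}n_\theta. \tag{9}$$

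Let $J=\lceil\log_2(8/\rho)\rceil$ and $\zeta=2^{-J}$. Discard the slots with $a_t\le\zeta$. Assign every other slot to the price $a\in\{2^{-1},\dots,2^{-J}\}$ with $a<a_t\le2a$, so that $r(s_t,a_t)\le2r(s_t,a)$. Discard also the slots with $u(s_t,a)\le\zeta S$, and the slots with $h_{s_t}(s_0)\le\zeta$.

Each of these three groups earns at most $\zeta SH\le v^*/8$. For the last group, this holds because its states form an upper set, which is reached with probability at most $\zeta$.

For each $a$, both $u(s,a)/S$ and $h_s(s_0)$ are monotone in $s$ and lie in $(\zeta,1]$ on the remaining states. These states split into at most $2J$ intervals, on each of which both quantities vary by a factor of at most two. By (9), the slots assigned to $a$ in such an interval earn at most
$$2r(y,a)N\le32\sqrt H\,r(x,a)\max_{\theta\in I}n_\theta\le32\sqrt H\,v_{\rm thr}.$$
Summing over at most $2J^2$ pairs $(a,I)$ gives $\frac58v^*\le64J^2\sqrt H\,v_{\rm thr}$. ∎

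### C. Proofs for Section VI

**Proof of Lemma 7:** All error terms below are uniform in $d$. From $s$, the system moves up one state with probability $\varepsilon\lambda(s)p(d(s))+O(\varepsilon^2)$ if $s<S$. It moves down one state with probability $\varepsilon s\xi(d(s))+O(\varepsilon^2)$. Other moves have probability $O(\varepsilon^2)$.

Let $\nu(s)=(1-\delta)\sum_t\delta^t\,\mathbb P[s_t=s]$. Since $1-\delta=\varepsilon^2$, applying (3) to the indicator of $\{s,\dots,S\}$ gives
$$\nu(s-1)\lambda(s-1)p(d(s-1))-\nu(s)\,s\,\xi(d(s))=O(\varepsilon).$$
The coefficients are bounded away from $0$ and $\infty$, so $\nu=\pi_d+O(\varepsilon)$. Finally, $r(s,a)=as+O(\varepsilon)$. ∎

**Proof of Theorem 5:** Let $K=\lfloor(S/2)^{1/4}\rfloor$, $L=K^3$, and $c_i=S-(i-1)L$ for $1\le i\le K$. Let $\phi(z)=e^{-z^2/(4S)}$. Then $\sum_{z\in\mathbb Z}\phi(z)\le5\sqrt S$, and $\phi(z)\ge e^{-1/4}$ for $|z|\le K^2$. Set
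$$\omega(s)=K\phi(s)+\sum_{i=1}^K\phi(s-c_i),\qquad\lambda(s)=\frac{(s+1)\,\omega(s+1)}{\omega(s)} .$$
Take $p=1$, $\xi(a)=1+a/L$ and $P_o=P_r=1-\varepsilon\xi$.

The function $\log\omega(s)+s^2/(4S)$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Hence $\lambda(s)/\lambda(s-1)\ge(1+1/s)e^{-1/(2S)}\ge1$ for $1\le s\le S$. This verifies Assumption 1.

*A nonmonotone rule.* Charge $1$ on the windows $(c_i-K^2,c_i]$ and $0$ elsewhere. The windows contain $K^3=L$ states, all above $S/2$, and $D\ge(1+1/L)^{-L}\ge1/e$. Therefore
$$R\ge\frac{(S/2)K^3e^{-5/4}}{10K\sqrt S}\ge cS .$$

*Monotone rules.* Extend a monotone rule $d$ beyond $S$ by the value $d(S)$. Then
$$D(s+L)\le D(s)\big(1+d(s)/L\big)^{-L}\le\frac{D(s)}{1+d(s)},$$
so $d(s)D(s)\le2(D(s)-D(s+L))$. By telescoping, $d(s)D(s)$ sums to at most $2$ along any arithmetic progression with difference $L$. Grouping terms by the offset $s-c_i$ gives
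$$\sum_ss\,d(s)\,\omega(s)D(s)\le K\sum_{s\ge0}s\phi(s)+2S\sum_{z\in\mathbb Z}\phi(z)\le CS^{3/2}.$$
The states $s<K^2$ alone give $\sum_s\omega(s)D(s)\ge K^3e^{-5/4}$. Hence $R(d)\le CS^{3/4}$. ∎

**Proof of Theorem 6:** Let $d$ maximize $R$, so that $R(d)=\rho S$. Put $a=\rho/2$ and $x=\rho S/2$. If $x<4$, then $S+1\le9/\rho$, and Theorem 3 suffices. Assume $x\ge4$.

Let $G=\{s\ge x:d(s)\ge a\}$. Outside $G$ we have $s\,d(s)\le\rho S/2$, so $\pi_d(G)\ge\rho/2$. Define
$$\psi=\frac{p(a)}{\xi(a)},\qquad n=\min\Big\{\frac1{1-\psi},\,S\Big\},\qquad W(\theta)=\sum_{s<\theta}\omega(s),\qquad M=\sum_s\omega(s)D(s).$$
Under $d_{\theta,a}$, the stationary odds of being at a state $\ge\theta$ equal $\sum_{k=0}^{S-\theta}\omega(\theta+k)\psi^k/(\xi(a)W(\theta))$. Let $\eta$ be their maximum over $\theta\ge x/2$. Since $\psi^k\ge1/e$ for $k\le n-1$,
$$\sum_{s\in\mathcal S\cap[\theta,\theta+n-1]}\omega(s)\le e\,\xi(a)\,\eta\,W(\theta)\qquad(\theta\ge x/2). \tag{10}$$
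The function $D$ is nonincreasing. For $j\in G$ we have $D(j)\le D(j-1)/\xi(a)$ and $M\ge W(j)D(j-1)$. Thus (10) gives
$$\pi_d([j,j+n-1])\le e\eta\qquad(j\in G). \tag{11}$$

*Case $n\ge S^{3/4}$.* At most $\lceil S/\lfloor n\rfloor\rceil$ blocks of the form in (11) cover $G$. So $\pi_d(G)\le C\eta S^{1/4}$.

*Case $n<S^{3/4}$.* Let $l=\lfloor\min\{n,\sqrt x\}\rfloor$. By (11), the states of $G$ above $S-l$ have mass at most $e\eta$. Consider $j\in G$ with $j\le S-l$, and note that $j-l\ge x/2$.

As $\lambda$ is nondecreasing, the second difference of $\log\omega$ at $s$ is at least $-1/s$. So $\log\omega(s)+(s-j)^2/x$ is convex on $[j-l,j+l]$. On one side of $j$ it is therefore at least its value at $j$, and on that side $\omega\ge\omega(j)/e$. Applying (10) with $\theta=j$ or $\theta=j-l$ gives $\omega(j)\le e^2\xi(a)\eta W(j)/l$. Hence
$$\pi_d(G)\le e\eta+\frac{e^2\eta}{lM}\sum_s\omega(s)\sum_{j\in G,\ j>s}D(j-1).$$
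If $j<j'$ are consecutive elements of $G$, then $D(j'-1)\le D(j)$ and $D(j')\le\psi D(j)$. Since $n=1/(1-\psi)$ in this case, the inner sum is at most $(1+n)D(s)$. Thus
$$\pi_d(G)\le e\eta+e^2\eta(1+n)/l\le C\eta S^{1/4}\rho^{-1/2}.$$

In both cases $\eta\ge c\rho^{3/2}S^{-1/4}$. The threshold rule attaining $\eta$ has
$$R\ge a\cdot\frac x2\cdot\frac\eta{1+\eta}\ge c\rho^{7/2}S^{3/4}.$$
Dividing $\rho S$ by this bound proves the theorem. ∎
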